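# Lower Bounds for Bisimulation by Partition Refinement with Trace and Simulation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groote, Martens and de Vink proved that, in the worst case, partition refinement for bisimilarity moves $\Omega((m+n)\log n)$ states and takes $\Omega(n)$ parallel steps, for systems with $n$ states and $m=O(n)$ transitions. In their model a step looks one transition ahead. We prove both bounds for algorithms that may, in every step, consult an oracle for trace equivalence with the current blocks as state labels. The hard systems are nondeterministic, which is unavoidable for this oracle. The parallel bound answers a question of these authors.

We also treat oracles for $d$-nested simulation. For fixed $\varepsilon>0$, $1\le d\le n^{1-\varepsilon}$ and $m\ge n$, the worst-case number of moved states is $\Theta(\min(m,n\log n))$, and the worst-case number of steps is $\Theta(n/d)$. For $d=n^{1-o(1)}$ it always suffices to move $o(n\log n)$ states.

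## 1. Introduction

Labelled transition systems (LTSs) are commonly reduced modulo strong bisimilarity before they are analysed. For an LTS with $n$ states and $m\ge n$ transitions, this takes $O(m\log n)$ time with the algorithm of Paige and Tarjan [PT87], and $O(n)$ parallel time with that of [MGH+21]. Both algorithms refine a partition of the states until it is stable.

Groote, Martens and de Vink [GMV23] established the limits of this method. They call a refinement *valid* if any two states that it separates can be told apart by one transition and the current blocks. They construct LTSs with $m=2n$ on which every valid sequence moves $\Omega((m+n)\log n)$ states to new blocks, and LTSs on which every valid sequence has length $\Omega(n)$. The first bound persists if an oracle is consulted once, at the start, for the bisimulation classes of the states in end structures.

The known faster methods for special cases look along entire paths. This holds for the linear algorithm of Paige, Tarjan and Bonic [PTB85] and its parallel counterpart [JR94], for distance computations by pointer jumping, and for the partial transitive closure of Martens and Wijs [MW24]. In [GMV23, Section 7] it is asked whether validity can be relaxed to admit such techniques while retaining the $\Omega(n)$ bound. The conclusion of that paper proposes a similar extension of the sequential bound.

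In this paper we give both extensions. We allow every step to separate any states that have different traces, where a trace also records the current blocks along a path. This oracle covers the techniques just mentioned. It solves every deterministic LTS in a single step, including all hard families of [GMV23], so new families are needed. We construct one with a single action and at most two transitions per state on which $\Omega((m+n)\log n)$ moves remain necessary.

We then consider the stronger oracles for simulation and $d$-nested simulation [GV92]. With a simulation oracle, $m+n$ moves always suffice, so the bound $\Omega((m+n)\log n)$ on moved states does not extend to it. Deeper nesting gives no further asymptotic gain in the worst case until $d$ is almost linear. Using depth-robust graphs, we construct LTSs with $O(n\log n)$ transitions that require $\Omega(n\log n)$ moves for all $d\le n^{1-\varepsilon}$. If a move is charged by the number of outgoing transitions of the state, the cost on these LTSs is $\Omega((m+n)\log n)$.

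The table gives the worst cases over LTSs with at most $n$ states and at most $m$ transitions, for $m\ge n$. All lower bounds also hold with the end structure oracle.

| Oracle in each step | Moved states | Steps |
|---|---|---|
| none [GMV23] | $\Theta(n\log n)$ | $\Theta(n)$ |
| trace equivalence | $\Theta(n\log n)$ | $\Theta(n)$ |
| $d$-nested simulation, $1\le d\le n^{1-\varepsilon}$ | $\Theta(\min(m,n\log n))$ | $\Theta(n/d)$ |

Section 2 defines the model, and Section 3 proves the upper bounds. Sections 4 and 5 prove the sequential lower bounds for traces and for nested simulation. Section 6 treats parallel algorithms. Section 7 relates the constructions to earlier work, and Section 8 concludes.

## 2. Preliminaries

For partitions $\pi,\pi'$ of a set, $\pi\sqsubseteq\pi'$ means that $\pi'$ refines $\pi$. We write $s=_\pi t$ if $s$ and $t$ lie in one block of $\pi$. A set is *split* in $\pi$ if it meets at least two blocks. Logarithms have base 2 unless indicated otherwise.

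An LTS $L=(S,A,\to,\pi_0)$ has a finite set of states $S$, a finite set of actions $A$, transitions ${\to}\subseteq S\times A\times S$, and an initial partition $\pi_0$ of $S$. It is deterministic if $\to$ is a function $S\times A\to S$. A block of $\pi$ is *stable* if, for each action, all its states reach the same blocks of $\pi$ by one transition. A partition is stable if all its blocks are. Bisimilarity is the coarsest stable refinement of $\pi_0$.

A *$\pi$-trace* of $s_0$ is a sequence $B_0a_1B_1\cdots a_rB_r$ such that there is a path $s_0\xrightarrow{a_1}s_1\cdots\xrightarrow{a_r}s_r$ with $s_i\in B_i\in\pi$. A *$\pi$-simulation* is a relation $R\subseteq{=_\pi}$ such that $sRt$ and $s\xrightarrow{a}s'$ imply $t\xrightarrow{a}t'$ and $s'Rt'$ for some $t'$.

**Definition 2.1.** States $s$ and $t$ lie in the same block of

- $\mathsf{Step}(\pi)$ iff $s=_\pi t$ and, for each action, they reach the same blocks of $\pi$;
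- $\mathsf{Tr}(\pi)$ iff they have the same $\pi$-traces;
- $\mathsf{Sim}(\pi)$ iff $(s,t)$ and $(t,s)$ each belong to a $\pi$-simulation.

An *oracle* is one of the operators $\mathsf{Step}$, $\mathsf{Tr}$ and $\mathsf{Sim}^d$, the $d$-fold iterate of $\mathsf{Sim}$, for $d\ge1$.

The partition $\mathsf{Sim}^d(\pi)$ is $d$-nested simulation equivalence with the blocks of $\pi$ as state labels. Directly from the definitions, all oracles are monotone for $\sqsubseteq$, they leave stable partitions unchanged, and
$$\pi\sqsubseteq\mathsf{Step}(\pi)\sqsubseteq\mathsf{Tr}(\pi)\sqsubseteq\mathsf{Sim}(\pi)\sqsubseteq\mathsf{Sim}^2(\pi)\sqsubseteq\cdots.$$

**Definition 2.2.** Let $\mathcal O$ be an oracle. A sequence $\Pi=(\pi_0,\dots,\pi_r)$ of distinct partitions is *$\mathcal O$-valid* for $L$ if $\pi_{i-1}\sqsubseteq\pi_i\sqsubseteq\mathcal O(\pi_{i-1})$ for $1\le i\le r$ and $\pi_r$ is stable.

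The valid sequences of [GMV23] are exactly the $\mathsf{Step}$-valid ones. By monotonicity, an $\mathcal O$-valid sequence never separates bisimilar states, so $\pi_r$ is bisimilarity.

We keep the cost measures of [GMV23]. For each block $B$ of $\pi_{i-1}$, fix a largest block of $\pi_i$ inside $B$. The other states of $B$ are *moved* in step $i$. Let $\mathit{rc}(\Pi)$ be the total number of moves. Over all $\mathcal O$-valid sequences for $L$, let $\mathit{rc}_{\mathcal O}(L)$ be the least number of moves and $\mathit{prc}_{\mathcal O}(L)$ the least number of steps. Thus the oracle's computation is free, and only changes to the partition are charged. A move at least halves the block of the moved state, so $\mathit{rc}(\Pi)\le n\log n$.

An *end structure* is a minimal non-empty set of states closed under transitions. The end structure oracle of [GMV23] splits off, at the start and at no cost, the bisimulation classes of all states in end structures. The next lemma lets us disregard it in our constructions.

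**Lemma 2.3.** *Let $L^\bot$ arise from $L$ by adding a state $\bot$ in an initial block of its own and, for one action $a$, a transition $s\xrightarrow{a}\bot$ for every state $s$, including $\bot$. The end structure oracle leaves the initial partition of $L^\bot$ unchanged. The $\mathcal O$-valid sequences for $L^\bot$ are those for $L$ with the block $\{\bot\}$ added.*

*Proof.* The only end structure is $\{\bot\}$. The traces of an old state are its old traces followed by any number of steps to $\{\bot\}$. The largest simulation is the old one together with $(\bot,\bot)$. Every state reaches $\{\bot\}$ via $a$. Hence each oracle acts on the old states as before. ∎

Both sequential lower bounds use the same counting argument. A *system of cells* is a family of sets of states, each inside a block of $\pi_0$ and each divided into *parts*, such that two distinct cells are either disjoint or one lies inside a part of the other. A sequence $\Pi$ splits a cell *cleanly* if, in some $\pi_i$, the cell is split but none of its parts is.

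**Lemma 2.4.** *For every cleanly split cell one can choose a part, and a step in which all states of that part are moved, so that no move is chosen twice.*

*Proof.* Let $i$ be the first index at which the cleanly split cell $F$ is split. Then $F$ lies in one block of $\pi_{i-1}$ and meets two blocks of $\pi_i$, while no part of $F$ is split in $\pi_i$. So a whole part is moved in step $i$. A cell inside a part of $F$ is not yet split in $\pi_i$. Hence cells with the same index $i$ are disjoint. ∎

## 3. What the oracles can do

The $\pi$-traces of a state determine its distance to each block, and the blocks it reaches by any given word. They also determine its bisimulation class, relative to $\pi$, in the restriction of $L$ to any set of actions on which $L$ is deterministic. The last claim follows from the next proposition.

**Proposition 3.1.** *If $L$ is deterministic, then $\mathsf{Tr}(\pi_0)$ is bisimilarity. Hence $\mathit{rc}_{\mathsf{Tr}}(L)<n$ and $\mathit{prc}_{\mathsf{Tr}}(L)\le1$.*

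*Proof.* If two states have the same $\pi_0$-traces, so do their unique $a$-successors. Thus $\mathsf{Tr}(\pi_0)$ is stable. ∎

For the next two bounds we run ordinary refinement on an auxiliary partition $\nu$, and copy only some of its splits to the actual partition $\pi$. Splitting off a set $X$ from a block costs at most $|X|$. Steps that do not change $\pi$ are omitted.

**Theorem 3.2.** *Every LTS satisfies $\mathit{rc}_{\mathsf{Sim}}(L)\le m+n$.*

*Proof.* Start with $\pi=\nu=\pi_0$. We maintain that $\pi\sqsubseteq\nu$ and that every $\pi$-simulation is contained in $=_\nu$. We also keep a history $\theta_0=\{S\},\theta_1,\dots,\theta_h=\nu$, in which each partition arises by splitting one block of its predecessor in two. The initial history is arbitrary.

Suppose $\nu$ is not stable. Take the least $j$ for which there are a block $B\in\nu$ and an action $a$ such that the states of $B$ do not all reach the same blocks of $\theta_j$ via $a$.

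- If $j=0$, let $X$ consist of the states of $B$ that have an $a$-transition. In $\nu$, replace $B$ by $X$ and $B\setminus X$.
- If $j>0$, let $\theta_j$ arise by splitting $C$ into $C_1$ and $C_2$. By minimality of $j$, all states of $B$ reach $C$ via $a$. Let $B_1$, $B_2$ and $X$ consist of those that reach only $C_1$, only $C_2$, and both. In $\nu$, replace $B$ by the non-empty sets among these.

Extend the history by the corresponding one or two splits. In $\pi$, split off $X$ if it is non-empty.

This step is $\mathsf{Sim}$-valid. Indeed, let $R$ be a simulation for the old $\pi$, let $s\in B$, and let $sRt$. By the invariant, $t\in B$, and $t$ reaches via $a$ every old $\nu$-block that $s$ reaches via $a$. So $s\in X$ implies $t\in X$.

If $R$ is also a simulation for the new $\pi$, then $s\notin X$ implies $t\notin X$ as well. For $j>0$ it follows that $s\in B_i$ implies $t\in B_i$. The invariant is therefore preserved.

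A state $s$ belongs to $X$ at most once for each pair $(a,j)$, since afterwards all states of its $\nu$-block reach the same $\theta_j$-blocks via $a$. For such a pair, $s$ reaches more blocks of $\theta_j$ than of $\theta_{j-1}$ via $a$, where the latter number is taken to be zero for $j=0$. The number of such pairs is thus at most the number of outgoing transitions of $s$. Hence these steps cost at most $m$ in total.

When $\nu$ is stable, the invariant gives $\nu\sqsubseteq\mathsf{Sim}(\pi)$. One last step from $\pi$ to $\nu$ costs at most $n$. ∎

**Theorem 3.3.** *For $1\le d\le n$, every LTS satisfies*
$$\mathit{prc}_{\mathsf{Sim}^d}(L)\le\lceil n/d\rceil\qquad\text{and}\qquad\mathit{rc}_{\mathsf{Sim}^d}(L)\le n\log(n/d)+2n.$$

*Proof.* Take a $\mathsf{Step}$-valid sequence $(\nu_0,\dots,\nu_r)$ that splits one block in two in each step, so $r<n$. Keeping every $d$-th partition and the last one proves the first bound.

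Let $X_i$ be a smaller half of split $i$. Call the split *large* if $|X_i|>n/d$, and *small* otherwise. The sum of $\max(|B|-n/d,0)$ over the blocks $B$ is initially less than $n$. It never increases, and each large split decreases it by $n/d$. So there are fewer than $d$ large splits.

Start with $\pi=\pi_0$, and split off $X_i$ in $\pi$ only if split $i$ is small. We claim that after split $i$,
$$\pi\sqsubseteq\nu_i\sqsubseteq\mathsf{Step}^{b}(\pi),$$
where $b<d$ is the number of large splits so far.

Given the claim for $i-1$, we have $\nu_i\sqsubseteq\mathsf{Step}^{b+1}(\pi)\sqsubseteq\mathsf{Sim}^d(\pi)$. This proves the claim after a large split, and shows that a small split may be copied to $\pi$. After a small split, $\nu_i$ is the common refinement of $\nu_{i-1}$ and the new $\pi$, so the claim holds with the same $b$.

Successive sets $X_i$ containing a given state at least halve in size. So the state belongs to $X_i$ for at most $1+\log(n/d)$ small splits. A last step to $\nu_r$ is valid by the claim and costs at most $n$. ∎

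## 4. $\mathcal E_k$ is $\Omega((m+n)\log n)$ for partition refinement with a trace oracle

The LTSs in this section have one action, which we suppress. Their main states carry two bit strings, and a path from a main state enters the representation of only one of them. Progress depends on the parity of two bits, one from each string. A trace cannot observe this parity until the main states themselves have been split.

Let $\mathbb B=\{0,1\}$ and $Q=\mathbb B\times\mathbb B$, and write $\mathbf 0=(0,0)$. A word $x\in Q^t$ has two tracks $x',x''\in\mathbb B^t$.

A *wire* $p$ is a pair of states $p^0,p^1$. A *gate* with input wires $p,q$ and output wire $o$ has four inner states $e^{bc}$ and the transitions
$$o^{b\oplus c}\to e^{bc},\qquad e^{bc}\to p^b,\qquad e^{bc}\to q^c\qquad(b,c\in\mathbb B).$$

**Definition 4.1.** For $k\ge2$, the LTS $\mathcal E_k$ consists of the following.

(a) *Trigger wires* $g_1,\dots,g_k$. The states of $g_1$ have no transitions.

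(b) *Prefix states* $\lambda_\sigma,\mu_\sigma$ for $\sigma\in\mathbb B^t$ and $1\le t\le k$. If $\sigma=\tau b$, both have a transition to $g_t^b$. For $t>1$ also $\lambda_\sigma\to\lambda_\tau$ and $\mu_\sigma\to\mu_\tau$.

(c) *Main states* $h_x$ for $x\in Q^k$, with $h_x\to\lambda_{x'}$ and $h_x\to\mu_{x''}$.

(d) *Reader wires* $r_\rho$ for $\rho\in Q^{t-1}$ and $1\le t<k$, with $r_\rho^{b\oplus c}\to h_{\rho(b,c)\mathbf 0^{k-t}}$ for all $b,c\in\mathbb B$.

(e) For $1\le t<k$, a binary tree of gates, called *tree $t$*. Its leaves are the wires $r_\rho$ with $|\rho|=t-1$, and its final output is $g_{t+1}$. For $t=1$ there is no gate, and $g_2$ is the only reader of the tree.

The initial blocks are $\{g_1^0\}$, $\{g_1^1\}$, each other wire, the inner states of each gate, the set of all main states, and for each $t$ the two sets $\{\lambda_\sigma\mid\sigma\in\mathbb B^t\}$ and $\{\mu_\sigma\mid\sigma\in\mathbb B^t\}$.

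There are $4^k$ main states, $O(2^k)$ prefix states, and $O(4^k)$ wires and gates. So $n=\Theta(4^k)$. Each state has at most two outgoing transitions, so $m\le2n$.

**Lemma 4.2.** *The main states are pairwise non-bisimilar.*

*Proof.* Call a wire *distinguished* if its states are not bisimilar. The wire $g_1$ is distinguished. Suppose $g_1,\dots,g_t$ are.

By induction on their length, bisimilar prefix states agree at all positions up to $t$. So bisimilar main states agree on their first $t$ letters. For $t=k$ this is the lemma.

For $t<k$, the four main states read by a reader of tree $t$ are pairwise non-bisimilar, so that reader is distinguished. A gate with distinguished inputs has pairwise non-bisimilar inner states, and hence a distinguished output. Therefore $g_{t+1}$ is distinguished. ∎

Let $F_\rho$ be the set of main states $h_x$ such that $\rho$ is a prefix of $x$. The sets $F_\rho$ with $|\rho|\le k-2$ form a system of cells, where $F_\rho$ has the four parts $F_{\rho q}$ for $q\in Q$.

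**Lemma 4.3.** *Every $\mathsf{Tr}$-valid sequence for $\mathcal E_k$ splits every cell cleanly.*

*Proof.* Fix $\rho\in Q^{t-1}$ with $t<k$. Call a wire *closed* if it lies on the branch of tree $t$ from $r_\rho$ to $g_{t+1}$, ends included, or belongs to a later tree. All other wires are *open*. Then $g_j$ is closed iff $j>t$, and a gate with a closed output has a closed input.

Define a partition $\beta^+$ as follows.

- A closed wire is a block, and an open wire consists of two singletons.
- Inner states of a gate lie in one block iff they agree on the bits for its open inputs.
- Prefix states from one initial block lie in one block iff they agree at all positions up to $t$.
- Main states lie in one block iff they agree on their first $t$ letters.

Let $\beta$ arise from $\beta^+$ by merging the four parts of $F_\rho$. Then $\pi_0\sqsubseteq\beta\sqsubseteq\beta^+$.

Every block of $\beta^+$ other than $r_\rho$ is stable in $\beta^+$. For singletons, inner states and main states this follows from the definition. The remaining cases are these.

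- Prefix states of length $j>t$ in one block all reach the block $g_j$. Their other successors agree on the first $t$ bits.
- A closed reader other than $r_\rho$ has an index of length at least $t$. So the four main states it reads lie in one block.
- For a closed output $o$ of a gate, flipping the bit of a closed input exchanges the successors of $o^0$ and $o^1$ and preserves their blocks.

We claim that states in one block of $\beta^+$ have the same $\beta$-traces. The successors of $r_\rho^0$ and $r_\rho^1$ all lie in the block $F_\rho$ of $\beta$. In exactly two transitions, each of these two states reaches the same set
$$\{\lambda_{\rho'b0^{k-t}},\ \mu_{\rho''b0^{k-t}}\mid b\in\mathbb B\}.$$
So they have the same $\beta$-traces. For the other blocks, the claim follows from stability by induction on the length of the trace. Hence $\mathsf{Tr}(\beta)\sqsubseteq\beta^+$.

Now take a $\mathsf{Tr}$-valid sequence. By Lemma 4.2 there is a first index $i$ at which $F_\rho$ is split. If $\pi_{j-1}\sqsubseteq\beta$, then $\pi_j\sqsubseteq\mathsf{Tr}(\beta)\sqsubseteq\beta^+$. If moreover $j<i$, then $F_\rho$ is not split in $\pi_j$, so $\pi_j\sqsubseteq\beta$. By induction $\pi_i\sqsubseteq\beta^+$, so no part of $F_\rho$ is split in $\pi_i$. ∎

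**Theorem 4.4.** *For $k\ge2$ we have $\mathit{rc}_{\mathsf{Tr}}(\mathcal E_k)\ge(k-1)4^{k-1}$. Consequently, partition refinement with a trace oracle in every step moves $\Omega((m+n)\log n)$ states on a family of nondeterministic LTSs with one action and $m=O(n)$. This also holds with the end structure oracle.*

*Proof.* For each $t$ with $1\le t<k$ there are $4^{t-1}$ cells whose parts have size $4^{k-t}$. Lemmas 2.4 and 4.3 give the inequality. The remaining claims follow from $m+n=\Theta(4^k)$ and Lemma 2.3. ∎

In $\mathcal E_k^\bot$ every state enables the same single action. Decorating traces with enabled or refused actions therefore adds no information. So the theorem also holds for oracles for completed traces, failures, readiness, failure traces and ready traces [Gla01].

## 5. $\mathcal H_{G,k}$ is $\Omega(n\log n)$ for partition refinement with a nested simulation oracle

With the oracle $\mathsf{Sim}^d$, an algorithm can pass a chain of dependent splits while recording only every $d$-th one. We therefore arrange the dependencies in a graph that keeps a long path even after a constant fraction of its vertices is deleted. We use the following result, which is also restated in [BC21, Section 3.2].

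**Theorem 5.1** (Schnitger [Sch83]). *For every $\delta\in(0,1)$ there are $\kappa>0$ and an integer $\Delta$ such that the following holds for all sufficiently large $M$. Some directed acyclic graph with $M$ vertices and in-degree at most $\Delta$ contains a path with at least $M^{1-\delta}$ vertices after the deletion of any set of at most $\kappa M$ vertices.*

A *chain graph* has vertices $0,\dots,N$, where each $v\ge1$ has the predecessors $v-1$ and $\ell(v)<v$, possibly equal. It is *$(\gamma,D)$-robust* if, for every $Z\subseteq\{1,\dots,N\}$ with $|Z|\le\gamma N$, there is a path with at least $D$ vertices in $\{1,\dots,N\}\setminus Z$.

Theorem 5.1 yields $(\kappa/\Delta,M^{1-\delta})$-robust chain graphs with $N=\Delta M$. To see this, order the vertices topologically and replace each by a group of $\Delta$ consecutive vertices. If the $j$-th edge into $v$ comes from $u$, let $\ell$ map the $j$-th vertex of the group of $v$ to the last vertex of the group of $u$. Set $\ell$ to $0$ elsewhere. A set of at most $\kappa M$ vertices meets at most $\kappa M$ groups, and a path that avoids these groups lifts to the chain graph.

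Let $\Sigma=\mathbb Z_3\times\mathbb Z_3$, with letters $c=(c_1,c_2)$ and $\mathbf 0=(0,0)$. For a word $\xi$, let $\xi[t]$ be its $t$-th letter and $\xi[1{:}t]$ its prefix of length $t$.

**Definition 5.2.** Let $G$ be a chain graph and $k\ge1$. The LTS $\mathcal H_{G,k}$ has actions $a$ and $b$. Its *types* are $o_0$ and $w_v,x_v,y_v,o_v$ for $1\le v\le N$.

(a) There is a state $(u,\xi)$ for every type $u$ and every $\xi\in\Sigma^k$. There are also *triggers* $g_1(c)$ for $c\in\Sigma$, and $g_t(\eta)$ for $2\le t\le k$ and $\eta\in\Sigma^{t-1}$.

(b) For $v\ge1$, each row of the table below gives the transitions $(u,\xi)\xrightarrow{\alpha}(u',\xi)$ and
$$(u,\xi)\xrightarrow{\alpha}(u',\ \xi[1{:}j{-}1]\,e\,\mathbf 0^{k-j})\qquad\text{for }1\le j\le k\text{ and }e\in\Gamma(\xi[j])\setminus\{\xi[j]\}.$$

| $u$ | $\alpha$ | $u'$ | $\Gamma(c)$ |
|---|---|---|---|
| $w_v$ | $a$ | $o_{v-1}$ | $\{e : e_1=c_1\}$ |
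| $w_v$ | $b$ | $o_{\ell(v)}$ | $\{e : e_2=c_2\}$ |
| $x_v$ | $a$ | $w_v$ | $\{e : e_1+e_2=c_1+c_2\}$ |
| $x_v$ | $b$ | $w_v$ | $\{e : e_1-e_2=c_1-c_2\}$ |
| $y_v$ | $a$ | $x_v$ | $\{c\}$ if $c\ne\mathbf 0$, and $\Sigma$ if $c=\mathbf 0$ |
| $o_v$ | $a$ | $y_v$ | $\{c,\mathbf 0\}$ |

(c) The remaining transitions are $(o_0,\xi)\xrightarrow{a}g_1(\xi[1])$ and, for $2\le t\le k$,
$$(o_0,\xi)\xrightarrow{a}g_t(\xi[1{:}t{-}2]\,\xi[t]),\qquad g_t(\eta)\xrightarrow{a}(o_N,\ \eta\,\mathbf 0^{k-t+1}).$$

(d) The initial blocks are the states of each type, the triggers $g_t(\cdot)$ for each $t\ge2$, and the singletons $\{g_1(c)\}$.

The number of states lies between $4N9^k$ and $6N9^k$. Each state has $O(k)$ outgoing transitions.

Informally, the letters are revealed one position at a time. For each prefix, the next letter has to travel from $o_0$ to $o_N$ through a copy of $G$. The types $w_v$ and $x_v$ make it wait for both predecessors of $v$. The types $y_v$ and $o_v$ hold it back for one application of $\mathsf{Sim}$. The next lemma shows that the copies for different positions can share their states.

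**Lemma 5.3.** *Fix a row of the table, and let $\xi$ begin with $\rho c$, where $|\rho|=t-1$. The $\alpha$-successors of $(u,\xi)$ whose word does not begin with $\rho$ depend only on $\rho$. The $t$-th letters of the other $\alpha$-successors form exactly the set $\Gamma(c)$.*

*Proof.* The transitions for positions $j<t$ depend only on $\rho$, and lead to words that differ from $\rho$ at position $j$. All other transitions preserve $\rho$. Those for $j=t$ give the letters in $\Gamma(c)\setminus\{c\}$. Those for $j>t$ and the transition to $(u',\xi)$ give the letter $c$. In every row, $c\in\Gamma(c)$. ∎

**Lemma 5.4.** *Distinct states of the same type are not bisimilar.*

*Proof.* We show by induction on $t$ that bisimilar states $(u,\xi)$ and $(u,\zeta)$ agree on their first $t$ letters. Assume this for $t-1$. We treat the types in the order $o_0,w_1,x_1,y_1,o_1,w_2,\dots$.

Let $u=o_0$. For $t=1$ the claim holds because the triggers $g_1(c)$ are initially separated. For $t\ge2$, the successors of the two states in the block of $g_t$ are bisimilar, and hence so are their successors of type $o_N$. These have the letters $\xi[t]$ and $\zeta[t]$ at position $t-1$, so $\xi[t]=\zeta[t]$.

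For any other type, the claim for $t$ is already known for its target types. Lemma 5.3 gives $\Gamma(\xi[t])=\Gamma(\zeta[t])$ for every row of $u$. By inspection of the table, these sets determine the letter. ∎

For $\rho\in\Sigma^{t-1}$ and $1\le t\le k$, let $F^\rho_u$ consist of the states of type $u$ whose word begins with $\rho$. It has nine parts, one for each value $c$ of the $t$-th letter. These sets form a system of cells.

We now fix $\rho$ and write $F_u$ for $F_u^\rho$. The *cells of* a vertex $v\ge1$ are $F_{w_v},F_{x_v},F_{y_v},F_{o_v}$. For a path $P=(v_1,\dots,v_p)$ in $G$ with $v_1\ge1$ and $v_p=N$, define a partition $\beta_P$ as follows.

- For $v$ on $P$, the cells $F_{x_v}$, $F_{y_v}$ and $F_{o_v}$ are blocks.
- For $v=v_j$ with $j>1$, the cell $F_{w_v}$ is divided into three blocks by one coordinate of the $t$-th letter $c$. This coordinate is $c_2$ if $v_{j-1}=v-1$, and $c_1$ otherwise.
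- All other cells $F_u$, including $F_{o_0}$ and $F_{w_{v_1}}$, are divided into their nine parts.
- For each $j>t$, the triggers $g_j(\eta)$ such that $\eta$ begins with $\rho$ form a block $T_j$.
- All remaining states are singletons.

Then $\pi_0\sqsubseteq\beta_P$, and no part of a cell $F_u$ is split in $\beta_P$.

**Lemma 5.5.** *If $p\ge2$, then $\mathsf{Sim}(\beta_{(v_1,\dots,v_p)})\sqsubseteq\beta_{(v_2,\dots,v_p)}$.*

*Proof.* Let $P=(v_1,\dots,v_p)$ and $v=v_1$. Let $\beta^+$ arise from $\beta_P$ by dividing $F_{x_v}$ and $F_{y_v}$ into their parts. Since $\beta^+\sqsubseteq\beta_{(v_2,\dots,v_p)}$, it suffices to prove $\mathsf{Sim}(\beta_P)\sqsubseteq\beta^+$.

We first show that every block of $\beta^+$ other than $F_{o_v}$ is stable in $\beta^+$. Singletons are stable. All successors of $T_j$ lie in the block $F_{o_N}$. For a state in a part of $F_{o_0}$, the successor $g_j(\cdot)$ is determined by that part if $j\le t$. If $j>t$, it lies in $T_j$, because $j-2\ge t-1$.

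For the other types, Lemma 5.3 shows that only successors inside the target cell matter, and that these meet exactly the parts listed in $\Gamma(c)$. So every block that is a single part is stable. It remains to check the cells of $z=v_j$ for $j>1$.

- For $F_{o_z}$ and $F_{y_z}$, the target cell is a block.
- For a block inside $F_{w_z}$, one row has the block $F_{o_{v_{j-1}}}$ as its target. In the other row, $\Gamma(c)$ is constant on the block.
- For $F_{x_z}$, the target cell is divided by a single coordinate. Each set $\Gamma(c)$ takes all three values in either coordinate, so every state reaches all three blocks.

Now let $Y$ be the part of $F_{y_v}$ for the letter $\mathbf 0$, and put
$$R={=_{\beta^+}}\ \cup\ (F_{y_v}\times Y).$$
Then $R\subseteq{=_{\beta_P}}$. We check the simulation condition for a pair $(s,s')\in R$.

- If $s$ and $s'$ lie in one stable block, the condition holds by stability.
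- If $s,s'\in F_{o_v}$, they have the same successors outside $F_{y_v}$. Any successor of $s$ in $F_{y_v}$ is matched by a successor of $s'$ in $Y$. One exists because $\mathbf 0\in\Gamma(c)$ for all $c$.
- If $s\in F_{y_v}$ and $s'\in Y$, they have the same successors outside $F_{x_v}$, and $s'$ reaches every part of $F_{x_v}$.

So $R$ is a $\beta_P$-simulation. It contains the symmetric relation $=_{\beta^+}$, whence $\mathsf{Sim}(\beta_P)\sqsubseteq\beta^+$. ∎

**Lemma 5.6.** *Let $G$ be $(\gamma,d+1)$-robust. For each $\rho$ with $|\rho|<k$, every $\mathsf{Sim}^d$-valid sequence for $\mathcal H_{G,k}$ cleanly splits more than $\gamma N$ cells $F_u^\rho$ with $u\ne o_0$.*

*Proof.* Let $Z_j$ be the set of vertices $v\ge1$ that have a cell split in $\pi_j$. Initially this set is empty, and by Lemma 5.4 it finally contains all $N$ vertices. Robustness implies $\gamma<1$. So there is an index $i$ with $|Z_i|\le\gamma N<|Z_{i+1}|$.

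Choose a path $v_1,\dots,v_{d+1}$ in $\{1,\dots,N\}\setminus Z_i$. Let $P'=(v_{d+1},v_{d+1}+1,\dots,N)$, and let $P$ be $(v_1,\dots,v_d)$ followed by $P'$. Applying Lemma 5.5 $d$ times gives $\mathsf{Sim}^d(\beta_P)\sqsubseteq\beta_{P'}$.

If $\pi_{j-1}\sqsubseteq\beta_P$, it follows that $\pi_j\sqsubseteq\beta_{P'}$. The partitions $\beta_P$ and $\beta_{P'}$ differ only inside the cells of $v_1,\dots,v_{d+1}$. For $j\le i$ these cells are not split in $\pi_j$, so in that case $\pi_j\sqsubseteq\beta_P$.

By induction $\pi_{i+1}\sqsubseteq\beta_{P'}$, so no part of a cell $F_u^\rho$ is split in $\pi_{i+1}$. Each vertex of $Z_{i+1}$ therefore has a cleanly split cell. ∎

**Theorem 5.7.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ there is a nondeterministic LTS with two actions, at most $n$ states and $m=O(n\log n)$ transitions such that, for $1\le d\le n^{1-\varepsilon}$, every $\mathsf{Sim}^d$-valid sequence*

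(a) *moves $\Omega(n\log n)$ states, and*

(b) *has cost $\Omega((m+n)\log n)$ if each move is charged by the number of outgoing transitions of the moved state.*

*The constants depend on $\varepsilon$. Both bounds also hold with the end structure oracle.*

*Proof.* Apply Theorem 5.1 with $\delta=\varepsilon/3$, and put
$$k=\lfloor\delta\log_9n\rfloor,\qquad M=\Big\lfloor\frac{n-1}{6\Delta 9^k}\Big\rfloor,\qquad N=\Delta M,\qquad\gamma=\kappa/\Delta.$$
Then $M^{1-\delta}=\Omega(n^{1-2\delta})$, which exceeds $n^{1-\varepsilon}+1$ for large $n$. So the resulting chain graph $G$ is $(\gamma,d+1)$-robust for every $d$ in the stated range. The LTS $\mathcal H_{G,k}$ has fewer than $n$ states and $O(kn)$ transitions, and $N9^k=\Theta(n)$.

For each $t$ there are $9^{t-1}$ prefixes of length $t-1$, and their cells have parts of size $9^{k-t}$. By Lemmas 2.4 and 5.6, the number of moves is at least
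$$\sum_{t=1}^k9^{t-1}\cdot\gamma N\cdot9^{k-t}=\gamma kN9^{k-1}=\Omega(n\log n).$$

For (b), in every row of the table the average of $|\Gamma(c)|-1$ over $c\in\Sigma$ is at least $8/9$. Within a part, the last $k-t$ letters range over all values. So its states have at least $\frac89(k-t)$ outgoing transitions on average. The cost is thus at least
$$\tfrac89\,\gamma N9^{k-1}\sum_{t=1}^k(k-t)=\Omega(nk^2)=\Omega((m+n)\log n).$$

Finally, pass to $\mathcal H_{G,k}^\bot$ and apply Lemma 2.3. ∎

**Corollary 5.8.** *Fix $\varepsilon\in(0,1)$, and let $m\ge n$ and $1\le d\le n^{1-\varepsilon}$. The maximum of $\mathit{rc}_{\mathsf{Sim}^d}(L)$ over LTSs with at most $n$ states and at most $m$ transitions is $\Theta(\min(m,n\log n))$.*

*Proof.* The upper bound follows from Theorem 3.2 and $\mathit{rc}(\Pi)\le n\log n$. For the lower bound, apply Theorem 5.7 with $\varepsilon/2$ and $n'=\min(n,\lfloor cm/\log n\rfloor)$. Here $c>0$ is a constant small enough that the LTS has at most $m$ transitions. Since $n'=\Omega(n/\log n)$, we have $d\le(n')^{1-\varepsilon/2}$ for large $n$, and $n'\log n'=\Omega(\min(m,n\log n))$. ∎

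By Theorem 3.3, $o(n\log n)$ moves suffice whenever $d=n^{1-o(1)}$. So Theorem 5.7(a) does not extend to any such $d$.

## 6. $\Omega(n)$ lower bounds for parallel algorithms

The case $k=1$ of the previous construction gives the parallel bound.

**Theorem 6.1.** *For every $N\ge1$ there is a nondeterministic LTS $L$ with two actions, $n=36N+18$ states and $O(n)$ transitions such that $\mathit{prc}_{\mathsf{Sim}^d}(L)\ge N/d$ for all $d\ge1$. In particular, $\mathit{prc}_{\mathsf{Tr}}(L)\ge N$.*

*Proof.* Let $L=\mathcal H_{G,1}$ for any chain graph $G$ on $0,\dots,N$, and let $\rho$ be empty. By Lemma 5.5, a $\mathsf{Sim}^d$-valid sequence satisfies $\pi_i\sqsubseteq\beta_{(id+1,\dots,N)}$ as long as $id<N$. For such $i$, the cell $F_{o_N}$ is not split in $\pi_i$. By Lemma 5.4 the sequence has not ended. ∎

Theorem 3.3 shows that this is tight up to a constant factor. The case $d=1$ answers the question of [GMV23, Section 7]: parallel counting, and the computation performed in [JR94], may be used in every step without affecting the $\Omega(n)$ bound.

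A parallel algorithm may also keep auxiliary data that is not invariant under bisimulation. We add a bound for such algorithms, provided that they do not use the numbering of the states. The model is that of the Weisfeiler–Leman algorithm [CFI92]. The proof adapts the layered parity constraints of [BN16, GLN23] to bisimilarity.

**Definition 6.2.** The *atomic type* of a tuple of states records their initial blocks, and the equalities and transitions among them. A *symmetric algorithm of dimension $k\ge2$* has a processor for each $\bar s\in S^k$, whose memory initially holds the atomic type of $\bar s$.

In a round, this processor forms a record for each $u\in S$. The record contains the atomic type of $(\bar s,u)$ and the memories of the $k$ tuples obtained by replacing one entry of $\bar s$ by $u$. The new memory is a function, the same for all processors, of the old memory and the multiset of records. At the end, the memory of $(s,t,\dots,t)$ must determine whether $s$ and $t$ are bisimilar.

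In dimension 2 a pointer jump takes one round. An application of $\mathsf{Step}$ takes a constant number of rounds, so $O(n)$ rounds suffice for bisimilarity.

**Theorem 6.3.** *For every fixed $k\ge2$, symmetric algorithms of dimension $k$ need $\Omega(n)$ rounds on a family of nondeterministic LTSs with one action and $O(n)$ transitions. The family and the constants depend on $k$.*

*Proof.* Take variables $(z,i,j)$, with copy $z\in\{1,2\}$, layer $0\le i\le H$ and $j\in\mathbb Z_{2^{k+2}}$. For $p=(z,i,j)$ with $i\ge1$, put
$$E_p=\{p\}\cup\{(z,i-1,j+2^e)\mid0\le e\le k\}.$$
A *scope* is a singleton $\{p\}$ or a set $E_p$. Distinct scopes share at most one variable, because the non-zero differences $2^e-2^{e'}$ are pairwise distinct modulo $2^{k+2}$. A map $\varphi:D\to\mathbb Z_2$ on a scope is *admissible* if $D$ is a singleton or its values sum to zero.

The states are the pairs $(D,\varphi)$ with $\varphi$ admissible. There are transitions $(\{p\},\varphi)\to(E_p,\psi)$ if $\varphi(p)=\psi(p)$, and $(E_p,\psi)\to(\{q\},\varphi)$ if $q\in E_p\setminus\{p\}$ and $\psi(q)=\varphi(q)$. Two states share an initial block iff their scopes are equal up to the copy and, for singletons in layer 0, their values agree.

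For fixed $k$, both $n$ and $m$ are $\Theta(H)$. Corresponding states of the two copies are bisimilar. Distinct states with the same scope are not, by induction on the layer. Indeed, two admissible maps on $E_p$ differ at some $q\ne p$, and the two states of $\{p\}$ have disjoint non-empty sets of successors with scope $E_p$.

Call tuples $((D_i,\varphi_i))_i$ and $((D_i,\varphi_i+f|_{D_i}))_i$ *$r$-twins* if the map $f:\bigcup_iD_i\to\mathbb Z_2$ is admissible on each $D_i$ and vanishes on layers $0,\dots,r$. Twins have the same atomic type. We show by induction that $k$-tuples that are $r$-twins have the same memory after $r$ rounds.

Consider $(r+1)$-twins given by $f$. For each scope $D$, we extend $f$ to a map $f_D$ on $D\cup\bigcup_iD_i$ that is admissible on $D$ and vanishes on layers $0,\dots,r$. If extension by zeros is admissible, we use it.

Otherwise $D=E_p$ differs from every $D_i$, so $f$ is defined on at most $k$ variables of $D$. One of these has value 1, so $p$ lies in layer at least $r+2$. Among the $k+1$ variables of $E_p\setminus\{p\}$, one is still unassigned, and it lies in layer at least $r+1$. We give it value 1, and give the other unassigned variables value 0.

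The map $(D,\varphi)\mapsto(D,\varphi+f_D|_D)$ is a bijection of the states. Appending a state to the first tuple and its image to the second gives $r$-twins. By induction, the two processors have the same old memory and the same multiset of records. This completes the induction.

Finally, let $p_1,p_2$ be corresponding variables in layer $H$ of the two copies. Put $s=(\{p_1\},0)$, $t=(\{p_2\},0)$ and $t'=(\{p_2\},1)$. Then $s$ is bisimilar to $t$ and not to $t'$. But $(s,t,\dots,t)$ and $(s,t',\dots,t')$ are $(H-1)$-twins. So at least $H$ rounds are needed. ∎

## 7. Colour refinement and related constructions

Berkholz, Bonsma and Grohe [BBG17] prove an $\Omega((m+n)\log n)$ bound for colour refinement and transfer it to bisimilarity. They count the edges between the set being refined and the splitter. This differs both from $\mathit{rc}$ and from the charge in Theorem 5.7(b). Like the bound of [CRS08] for Hopcroft's algorithm, their result concerns steps that inspect single transitions.

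Our families borrow several devices.

- Revealing a word one position at a time, with each split enabling the next, comes from [BBG17] and the bisplitters of [GMV23].
- The parity gate is a directed form of the gadget of [CFI92], which [BBG17] uses as an AND gate.
- The types $y_v$ and $o_v$ are based on the standard example of similar but non-bisimilar processes, $a.b+a.(b+c)$ and $a.(b+c)$. See [GV92] for the nested simulation hierarchy.
- Depth-robust graphs go back to [EGS75]. The choice in Lemma 5.6, between recording many vertices and recomputing a long path, resembles their use in pebbling [ABP17].

The upper bounds of Section 3 use the three-way split of [PT87] and the smaller-half argument of [Hop71].

Theorem 6.3 is close to a result of Grohe, Lichter and Neuen [GLN23]. They give structures that are distinguished in a fixed dimension, but need $\Omega(n/k^2)$ rounds in dimension $k$. Our version has a worse dependence on $k$. Its purpose is to exhibit the same behaviour for states that bisimilarity distinguishes.

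## 8. Conclusion

The sequential and parallel lower bounds of [GMV23] hold on nondeterministic LTSs even when every refinement step may use trace equivalence. With a simulation oracle, the worst-case number of moved states becomes $\Theta(\min(m,n\log n))$ for $m\ge n$. It stays there for all nesting depths up to $n^{1-\varepsilon}$, while the number of steps is $\Theta(n/d)$.

These results concern the stated models. They do not give lower bounds for unrestricted sequential or parallel machines. Likewise, the upper bounds of Section 3 count moves and steps, and do not yield faster algorithms.

Two cases remain open. One is the number of moves on sparse LTSs with an oracle for possible futures [Gla01], which is stronger than traces and incomparable with simulation. The other is the exact number of moves for nesting depth $d=n^{1-o(1)}$.
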